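\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{From Local Branches to Global Minima: Heat Kernel Continuation for Discontinuous Objectives with a Smooth Descent Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian continuation follows local minimizers of the heat regularization $P_tf$ as $t\to0^+$ and drops to a lower branch whenever the current one is lost. We study where such paths end when $f\ge0$ is only Borel measurable, coercive and polynomially bounded. Call a point stationary if no $C^1$ flow decreases $f$ at a uniform rate near it. We first show that every path spends a finite logarithmic time outside any neighborhood of the stationary points. We then prove that if $f$ decays exponentially along some $C^1$ flow, which need not be known, the regularized value tends to the global infimum $0$ along every path, however often it switches. This conclusion can fail for Lipschitz vector fields, for each geometric schedule of scales, and for each non-Gaussian radial Schwartz kernel. Finally, suppose that the vector field is $C^{1,1}$, that its flow contracts distances at rate at most $\Lambda$ while $f$ decays at rate $1$, and that a ball on which $f\le1$ is given. Continuation applied to a clipped logarithm of $f$ then finds a point with $f\le\eps$, with high probability, from $\eps^{-4\Lambda}$ function values times a polynomial in the dimension, $\log(1/\eps)$ and bounds on the data. For $\Lambda\ge1$, every algorithm needs $\Omega(\eps^{-\Lambda/4})$ values, already in the plane.
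\end{abstract}

\section{Introduction}
Objectives in estimation, control and learning are often so irregular that their gradients are missing or uninformative. Gaussian continuation, a form of graduated optimization \cite{BZ,MF}, replaces such an objective $f:\R^n\to[0,\infty)$ by
\[
(P_tf)(x):=\Ex f(x+\sqrt{2t}\,Z),\qquad Z\sim\mathcal N(0,I_n),
\]
and follows a local minimizer $x_t$ of $P_tf$ while $t$ decreases to zero. A branch of local minimizers can disappear at a positive scale. The method then descends to another branch and goes on. The basic question is where the resulting path ends.

Jo \cite{Jo} analyzed the small-scale regime for objectives with quadratic growth, polynomial tails and local profile $\sum_i|x_i|^a$, $1\le a\le2$. There the \emph{global} minimizers of $P_tf$ are shown to be nondegenerate and to lie within $O(\sqrt t)$ of the minimizer of $f$. That paper also records that the branch energy $E(t)=(P_tf)(x_t)$ satisfies
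\begin{equation}\label{eq:energy}
E'(t)=\Delta(P_tf)(x_t)
\end{equation}
along any $C^1$ branch of critical points. It asks for a global theory that allows switches, and for a treatment of anisotropic profiles and of exponents $a<1$. The difficulty is that a computed path consists only of \emph{local} minimizers. Smoothing can create spurious ones, at a fixed distance from the solution and at every small scale, even when $f$ has none (Example~\ref{ex:osc}).

Earlier guarantees avoid this difficulty in several ways. Mobahi and Fisher \cite{MF} bound the final value along a smooth path. Hazan, Levy and Shalev-Shwartz \cite{HLS} obtain global convergence by assuming that the smoothed objectives are locally strongly convex and that their minimizers at consecutive scales are close. For smooth or Lipschitz objectives, smoothing methods reach approximately stationary points \cite{NS,IWIT,LZJ}. For discontinuous objectives, Ermoliev, Norkin and Wets \cite{ENW} define subgradients as limits of smoothed gradients, so that limits of the spurious minimizers above count as stationary.

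The closest result is that of Lee and Valiant \cite{LV}. They minimize measurable star-convex functions in time polynomial in $n$ and $\log(1/\eps)$, using an ellipsoid method whose cuts come from a blurred logarithm of $f$. Their argument relies on straight descent paths to a common center. Curved descent paths are allowed in the theory of hidden convexity \cite{FHH}, but there $f$ is assumed to be weakly convex or smooth.

We put all regularity assumptions on an auxiliary vector field $V$ whose backward flow decreases $f$. The field is never computed. At a local minimizer $x$ of $P_tf$, Gaussian integration by parts gives, locally and as $t\to0^+$,
\begin{equation}\label{eq:idea}
2t\,\lambda_V(x)\,\Delta(P_tf)(x)\ \ge\ P_t(V\cdot\nabla f)(x)-o(1),
\end{equation}
where $\lambda_V$ is the largest eigenvalue of the symmetric part of $DV$. Hence a spurious minimizer has curvature of order $1/t$. By \eqref{eq:energy}, a path that stays at such minimizers loses a fixed amount of energy per unit of $\log t$, and this cannot go on forever. We develop this observation in three directions.

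\medskip\noindent
{\bf 1. Convergence through switches.}
Let $f$ be Borel, coercive and polynomially bounded. Every path spends finite logarithmic time away from the stationary points of $f$, defined through $C^1$ flows. If $f$ decays like $e^{-s}$ along one $C^1$ flow, then $E(t)\to0=\inf f$ along every path (Theorem~\ref{thm:paths}). The same holds for bounded discrete sequences with $t_{k+1}/t_k\to1$ (Theorem~\ref{thm:sequences}). For affine $V$, the quantity $t^{-1/(2\lambda_V)}E(t)$ is monotone at all scales. For $V\in C^{1,\alpha}$ and $f$ with quadratic growth, the same rate holds with $\lambda_V$ evaluated at the minimizer (Theorem~\ref{thm:rate}).

\medskip\noindent
{\bf 2. Sharpness.}
The rate is attained, and each geometric schedule $t_k=\theta^kt_0$ fails on some objective with a linear field (Example~\ref{ex:osc}). Convergence can fail if $V$ is only Lipschitz (Example~\ref{ex:lip}). In dimension $n\ge2$, the Gaussians are the only radial Schwartz kernels for which it always holds (Example~\ref{ex:kernel}).

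\medskip\noindent
{\bf 3. Complexity.}
Suppose that $V$ is $C^{1,1}$ with $\lambda_V\le\Lambda$, and that we are given a ball on which $f\le1$. The flow only guarantees that $\{f\le\eps\}$ has volume of order $\eps^{n\Lambda}$. Nevertheless, a continuation algorithm finds a point of this set from $\eps^{-4\Lambda}$ function values, up to a factor polynomial in $n$, $\log(1/\eps)$ and bounds on the data (Theorem~\ref{thm:alg}). For $\Lambda\ge1$, no algorithm achieves an exponent below $\Lambda/4$ (Theorem~\ref{thm:lower}).

\medskip
The class covered by the global results is invariant under smooth changes of variables. It contains the coercive, polynomially bounded star-convex functions and the profiles $\sum_i|x_i|^{a_i}$ with any $a_i>0$. It excludes objectives that themselves have non-global local minima, and so it does not contain the whole class of \cite{Jo}.

Several ingredients are borrowed. We take \eqref{eq:energy} from \cite{Jo}. The clipped logarithm, and the idea of weighing the derivative in the width of a Gaussian against the derivative in its mean, come from \cite{LV}. The error in \eqref{eq:idea} is a commutator of the kind introduced by DiPerna and Lions \cite{DL}. Example~\ref{ex:kernel} is a counterpart of the uniqueness theorems for the Gaussian in scale-space theory \cite{BWBD,Lind}.

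\section{Definitions}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a vector field $V$, let $\phi_s$ be the local flow of $-V$, so that $\partial_s\phi_s(x)=-V(\phi_s(x))$. Set
\[
\lambda_V(x):=\max_{|e|=1}\langle DV(x)e,e\rangle .
\]
This is the largest rate at which $\phi_s$ contracts distances near $x$.

\begin{definition}
A Borel function $f:\R^n\to[0,\infty)$ is \emph{admissible} if $f(x)\to\infty$ as $|x|\to\infty$ and $f(x)\le C(1+|x|^m)$ for some $C,m$. It has \emph{quadratic growth} if $f(x)\ge c|x|^2$ for some $c>0$.
\end{definition}

For admissible $f$, the function $P_tf(x)$ is smooth in $(t,x)$ for $t>0$ and solves the heat equation. Quadratic growth gives
\begin{equation}\label{eq:growth}
(P_tf)(x)\ge c\,(|x|^2+2nt).
\end{equation}

\begin{definition}\label{def:stat}
A point $\bar x$ is \emph{regular} for $f$ if there are a $C^1$ vector field $V$ near $\bar x$ and $s_0>0$ such that $f(\phi_s(y))\le f(y)-s$ for all $y$ near $\bar x$ and $0\le s\le s_0$. Otherwise $\bar x$ is \emph{stationary}.
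\end{definition}

\begin{remark}
This is a smooth variant of the deformation condition behind the weak slope \cite{DM}. For locally Lipschitz $f$, it reduces to Clarke stationarity \cite{Clarke}. Indeed, if $0\notin\partial f(\bar x)$, a constant field shows that $\bar x$ is regular. Conversely, near a regular point we have $V\cdot\nabla f\ge1$ wherever $f$ is differentiable, so $V(\bar x)\cdot\xi\ge1$ for every $\xi\in\partial f(\bar x)$.
\end{remark}

\begin{definition}\label{def:descent}
A locally Lipschitz vector field $V$ on $\R^n$ is a \emph{descent field} for $f\ge0$ if
\begin{equation}\label{eq:descent}
f(\phi_s(x))\le e^{-s}f(x)
\end{equation}
for all $x$ and all $s\ge0$ for which the flow is defined.
\end{definition}

Thus $f$ is a Lyapunov function of the flow, normalized to have infimum $0$ and decay rate $1$.

\begin{definition}\label{def:path}
A point $x$ is a \emph{stable critical point} of $P_tf$ if $\nabla(P_tf)(x)=0$ and $\nabla^2(P_tf)(x)\succeq0$. A \emph{continuation path} is a family $(x_t)_{0<t\le T}$ of stable critical points whose energy $E(t):=(P_tf)(x_t)$ is nondecreasing in $t$ and satisfies
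\[
E'(t)\ge\Delta(P_tf)(x_t)\qquad\text{for almost every }t.
\]
\end{definition}

\begin{remark}
No continuity or nondegeneracy is required. By \eqref{eq:energy}, a $C^1$ branch of local minimizers is a continuation path. So is a concatenation of such branches whose switching times accumulate at most at $0$, provided that no switch, made as $t$ decreases, raises the value of $P_tf$. Any selection of global minimizers is also a continuation path. In that case $P_{t+h}f=P_hP_tf\ge E(t)$, and the function $s\mapsto(P_sf)(x_t)-E(s)$ has a minimum at $s=t$.
\end{remark}

\begin{definition}
Given scales $t_0>t_1>\cdots\to0$, a \emph{continuation sequence} consists of stable critical points $x_k$ of $P_{t_k}f$ such that $(P_{t_{k+1}}f)(x_{k+1})\le(P_{t_{k+1}}f)(x_k)$.
\end{definition}

This describes any descent method that is started at $x_k$ and run to second-order stationarity.

\section{Examples}
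The first example lists objectives with descent fields. The other three show what happens when the hypotheses of the convergence theorems are weakened. In this section, $x_1$ and $x_2$ denote coordinates.

\begin{example}\label{ex:class}
Suppose that $f(x^*+r(x-x^*))\le r^af(x)$ for $0<r\le1$, where $a>0$. Then $V=(x-x^*)/a$ is a descent field with $\lambda_V=1/a$. This covers convex and star-convex functions with minimum $0$ ($a=1$), as well as quasar-convex functions \cite{HSS}. The profile $\sum_i|x_i|^{a_i}$ has the descent field $(x_i/a_i)_i$.

If $g$ satisfies the inequality above with $x^*=0$, and $F:\R^n\to\R^d$ is $C^2$ with surjective differential, then $g\circ F$ has the $C^1$ descent field $a^{-1}DF^{\mathsf T}(DF\,DF^{\mathsf T})^{-1}F$. The functions with a given descent field are closed under sums, maxima and minima. They may also be multiplied by any nonnegative function that is constant along orbits, however irregular it is.
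\end{example}

\begin{example}\label{ex:osc}
Fix $k>0$ and put $c:=2^{ik}\Gamma(\frac{1+ik}2)/\sqrt\pi$, so that $0<|c|\le1$. Choose $m>\max\{k,4/|c|\}$ and define on $\R^2$
\[
f(x)=2x_1^2+x_2^2+x_1^2\cos\bigl(k\log|x_2|-m\log|x_1|\bigr),
\]
with the cosine read as $0$ on the axes. Then $|x|^2\le f\le3|x|^2$. Let $\Lambda=m/(2k)$. The flow of $V=(x_1/2,\Lambda x_2)$ preserves the cosine, so $V$ is a descent field with $\lambda_V=\Lambda$. In particular, every $x\ne0$ is regular.

Separation of variables gives
\[
P_tf=2x_1^2+x_2^2+6t+\re\bigl[a_t(x_1)b_t(x_2)\bigr],\qquad a_t=P_t|\cdot|^{2-im},\quad b_t=P_t|\cdot|^{ik}.
\]
Here $b_t(0)=c\,t^{ik/2}$, $b_t'(0)=0$ and $b_t''(0)=\frac{ik}{2t}b_t(0)$. For $x_1>0$ we have $a_t(x_1)=x_1^{2-im}A(t/x_1^2)$, where $A(\tau)=a_\tau(1)$ is smooth on $[0,\infty)$ and $A(0)=1$.

Since $m|c|>4$, the function $v\mapsto e^{2v}[2+\re(ce^{-imv})]$ has a nondegenerate local minimizer $v_*$. The vanishing of its derivative gives
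\begin{equation}\label{eq:sign}
m\re(ice^{-imv_*})=4+2\re(ce^{-imv_*})>0 .
\end{equation}
For $j\in\mathbb Z$ put $\rho=\rho_j(t):=t^{k/(2m)}e^{v_*+2\pi j/m}$ and $\tau=t/\rho^2$. At the point $(\rho e^w,0)$, with $B:=ce^{-im(v_*+w)}A(\tau e^{-2w})$,
\[
P_tf=6t+\rho^2e^{2w}(2+\re B),\qquad
\partial_{22}P_tf=2+\frac{ke^{2w}}{2\tau}\re(iB),\qquad
\partial_2P_tf=\partial_{12}P_tf=0 .
\]
For $\tau$ below some $\tau_0>0$, the function $e^{2w}(2+\re B)$ has positive second derivative on a fixed interval around $w=0$. Its minimizer $w(\tau)$ there is $C^1$ in $\tau$, with $w(0)=0$. By \eqref{eq:sign}, after decreasing $\tau_0$, the point $x^{(j)}_t:=(\rho_j(t)e^{w(\tau)},0)$ is a nondegenerate local minimizer of $P_tf$ whenever $\tau<\tau_0$. This has three consequences.

\emph{A single scale is not enough.} For each small $t$, choose $j$ with $1\le\rho_j(t)<e^{2\pi/m}$. Then $x_t^{(j)}$ is a local minimizer at distance at least $1/2$ from the origin.

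\emph{The rate $t^{1/(2\Lambda)}$ occurs.} For fixed $j$, we have $\tau\to0$ as $t\to0^+$. The smooth branch $x_t^{(j)}$ has energy comparable to $t^{k/m}=t^{1/(2\Lambda)}$.

\emph{Geometric schedules can stall.} Given $t_j=\theta^jt_0$ with $0<\theta<1$, take $k=4\pi/\log(1/\theta)$. Then $\rho_{j+j_0}(t_j)=\rho$ does not depend on $j$. For large $j_0$, the points $x_{t_j}^{(j+j_0)}$ minimize $P_{t_j}f$ on one fixed segment. They therefore form a continuation sequence, and it converges to the regular point $(\rho,0)$.
\end{example}

\begin{example}\label{ex:lip}
On $\R^2$, put $\Theta=(x_1/x_2)^8$ and
\[
V(x)=\Bigl(x_1,\ x_2\Bigl(1-\frac{\sin\Theta}{2\Theta}\Bigr)\Bigr),\qquad
h=\frac{\sin^2(\Theta/2)}{\sin^2(\Theta/2)+x_1^8\cos^2(\Theta/2)},\qquad f=|x|^2(1+9h).
\]
On the axes, extend $V$ by continuity and set $h=0$. The second component of $V$ has the form $x_2\psi(x_1/x_2)$, where $\psi(s)$, $\psi'(s)$ and $s\psi'(s)$ are bounded. Hence $V$ is Lipschitz. Since $V\cdot\nabla\Theta=4\sin\Theta$, the quantity $\tan(\Theta/2)/x_1^4$, and with it $h$, is constant along orbits. Also $\langle V(x),x\rangle\ge|x|^2/2$. Thus $V$ is a descent field for $f$, and $|x|^2\le f\le10|x|^2$.

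For fixed $x_1\neq0$, the mean of $h$ over a period in $\Theta$ is $1/(1+x_1^4)$. The averaged function
\[
\bar f(x)=|x|^2\Bigl(1+\frac9{1+x_1^4}\Bigr)
\]
has a nondegenerate local minimum at $\bar x=(5^{1/4},0)$. On the rectangle $[\frac12,3]\times[-1,1]$, the difference between $h$ and its mean has a bounded primitive in $\Theta$, and $1/\partial_2\Theta=-x_2^9/(8x_1^8)$. An integration by parts gives
\[
\int_0^{x_2}(f-\bar f)(x_1,z)\,dz=O(|x_2|^9).
\]
We integrate by parts once more, now against the heat kernel. The boundary terms and the exterior of the rectangle contribute exponentially small amounts, so
\[
\partial^\alpha P_t(f-\bar f)(x_1,0)=O\bigl(t^{(8-|\alpha|)/2}\bigr)\qquad(1\le x_1\le2,\ |\alpha|\le2).
\]
Hence, on this segment, the derivatives of $P_tf$ up to order two converge uniformly to those of $\bar f$. As $f$ is even in $x_2$, there is a smooth branch of nondegenerate local minimizers on the axis that converges to $\bar x$. Its energy tends to $\bar f(\bar x)>0$.
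\end{example}

\begin{example}\label{ex:kernel}
Let $n\ge2$, and let the random vector $Y$ have a radial Schwartz density that is not Gaussian. We construct an admissible $f$, with quadratic growth and a smooth descent field, such that $x\mapsto\Ex f(x+\sigma Y)$ has a $C^1$ branch of nondegenerate local minimizers tending to infinity as $\sigma\to0^+$. It suffices to work in two coordinates and then add $x_3^2+\dots+x_n^2$.

The density $\kappa$ of $Y_2$ is even, Schwartz and not Gaussian. We claim that $(y\kappa)'$, $(y(y\kappa)')'$ and $\kappa''$ are linearly independent. A nontrivial relation with coefficients $\alpha,\beta,\gamma$ integrates to
\[
(\gamma+\beta y^2)\kappa'+(\alpha+\beta)y\kappa=0 .
\]
If $\beta=0$, then $\kappa$ is Gaussian or zero. If $\beta\ne0$, then $\kappa=C|\gamma+\beta y^2|^p$ on each component of $\{\gamma+\beta y^2\ne0\}$. Rapid decay forces $C=0$ on the unbounded components, and smoothness then forces $C=0$ on a bounded one. This proves the claim.

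Let $h(s)=A+s^2+h_0(s)$, with $h_0\in C_c^\infty(\R)$ even, and put $F(v)=\Ex h(e^vY_2)$. By the claim and integration by parts, we can choose $h_0$ so that
\[
F'(0)=-1,\qquad F''(0)=1,\qquad \Ex h''(Y_2)=1 .
\]
Next choose $A\ge1+\sup|h_0|$ so that $N:=2F(0)$ is an odd integer with $N\ge3$. The function $g(y)=y_1^2h(y_2/y_1)$ extends to a $2$-homogeneous function that is smooth off the origin, and $g\ge|y|^2$. Define
\[
f=g\circ\Psi,\qquad \Psi(x)=\bigl(x_1,(1+x_1^{N+1})x_2\bigr).
\]
Then $f\ge|x|^2$, and $\frac12(D\Psi)^{-1}\Psi$ is a smooth descent field. With $R=\sigma^{-1/N}$ and $\tau=\sigma/R$,
\[
R^{-2}\,\Ex f\bigl((Rz_1,\sigma z_2)+\sigma Y\bigr)
=\Ex\, g\Bigl(z_1+\tau Y_1,\ \bigl(\tau+(z_1+\tau Y_1)^{N+1}\bigr)(z_2+Y_2)\Bigr)=:\Phi(\tau,z).
\]
The second derivatives of $g$ are bounded, and they are continuous off the origin. By dominated convergence, $\Phi$ is $C^2$ near $\tau=0$, $z=(1,0)$. Now $\Phi(0,\cdot)$ is even in $z_2$, and its second derivative in $z_2$ at $(1,0)$ equals $1$. Moreover, $\Phi(0,(e^v,0))=e^{2v}F(Nv)$ has first derivative $0$ and second derivative $N(N-2)>0$ at $v=0$. The implicit function theorem gives nondegenerate local minimizers $z(\tau)\to(1,0)$. In the original variables, both the branch and its value tend to infinity.
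\end{example}

\section{Main results}
We write $\sigma=\sqrt{2t}$. Differentiating the Gaussian density gives, for any Borel function $f$ of polynomial growth,
\begin{equation}\label{eq:hermite}
\begin{gathered}
\sigma\nabla P_tf(x)=\Ex[f(x+\sigma Z)Z],\qquad
\sigma^2\nabla^2P_tf(x)=\Ex[f(x+\sigma Z)(ZZ^{\mathsf T}-I)],\\
(\sigma\partial_\sigma)^2P_tf(x)=\Ex\bigl[f(x+\sigma Z)\bigl((|Z|^2-n)^2-2|Z|^2\bigr)\bigr].
\end{gathered}
\end{equation}

\subsection{Curvature lower bounds at stable critical points}
For a locally bounded $f$, a $C^1$ field $V$ and a Borel function $w\ge0$, we say that $V\cdot\nabla f\ge w$ on an open set $O$ if
\begin{equation}\label{eq:weak}
-\int f\,\dv(\zeta V)\ge\int w\,\zeta\qquad\text{for all }0\le\zeta\in C_c^1(O).
\end{equation}
In that case $(\chi V)\cdot\nabla f\ge\chi w$ on $\R^n$ for every $0\le\chi\in C_c^\infty(O)$.

\begin{lemma}\label{lem:weak}
Let $f$ be locally bounded and Borel, let $V$ be $C^1$ on $O$, and let $s_0>0$. Suppose that for every $y\in O$ we have $f(\phi_s(y))\le f(y)$ whenever $0\le s\le s_0$ and the flow is defined, and that
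\[
\liminf_{s\to0^+}\frac{f(y)-f(\phi_s(y))}s\ge w(y).
\]
Then $V\cdot\nabla f\ge w$ on $O$.
\end{lemma}

\begin{proof}
For $0\le\zeta\in C_c^1(O)$ and small $s>0$, a change of variables gives
\[
\int\zeta\,\frac{f-f\circ\phi_s}s=\int f\,\frac{\zeta-(\zeta\circ\phi_{-s})\det D\phi_{-s}}s .
\]
The quotient on the right converges uniformly to $-\dv(\zeta V)$, with support in a fixed compact set. Apply Fatou's lemma on the left.
\end{proof}

\begin{lemma}\label{lem:key}
Let $f\ge0$ be Borel with polynomial growth. Let $V$ be $C^1$ on $\R^n$ with bounded derivative, and assume that $V\cdot\nabla f\ge w\ge0$ on $\R^n$. Put
\[
\omega(\rho):=\sup_{|y-z|\le\rho}\|DV(y)-DV(z)\|,\qquad
\mathcal R(t,x):=\Ex\bigl[f(x+\sigma Z)\,\omega(\sigma|Z|)\,(|Z|^2+n)\bigr].
\]
Then, for all $t>0$ and all $x$,
\begin{equation}\label{eq:key}
P_tw(x)\le V(x)\cdot\nabla P_tf(x)+2t\tr\bigl(DV(x)\nabla^2P_tf(x)\bigr)+\mathcal R(t,x).
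\end{equation}
If $x$ is a stable critical point of $P_tf$, then
\begin{equation}\label{eq:keymin}
P_tw(x)\le2t\,\lambda_V(x)\,\Delta P_tf(x)+\mathcal R(t,x).
\end{equation}
\end{lemma}

\begin{proof}
Since $f$ and $V$ grow polynomially, we may truncate and pass to the limit in \eqref{eq:weak} to take $\zeta$ equal to the density of $x+\sigma Z$. This gives
\[
P_tw(x)\le\Ex\Bigl[f(x+\sigma Z)\Bigl(\sigma^{-1}V(x+\sigma Z)\cdot Z-(\dv V)(x+\sigma Z)\Bigr)\Bigr].
\]
Write $V(x+\sigma z)=V(x)+\sigma Az+\sigma W(z)$ with $A=DV(x)$. Then $|W(z)|\le\omega(\sigma|z|)|z|$ and $|\dv W(z)|\le n\,\omega(\sigma|z|)$. The factor multiplying $f$ equals
\[
\sigma^{-1}V(x)\cdot Z+\tr\bigl(A(ZZ^{\mathsf T}-I)\bigr)+W(Z)\cdot Z-\dv W(Z),
\]
so \eqref{eq:key} follows from \eqref{eq:hermite}. At a stable critical point the gradient vanishes and the Hessian is $\sum_i\mu_ie_ie_i^{\mathsf T}$, with $\mu_i\ge0$ and $|e_i|=1$. Hence the trace in \eqref{eq:key} equals $\sum_i\mu_i\langle Ae_i,e_i\rangle\le\lambda_V(x)\sum_i\mu_i$.
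\end{proof}

We use either of the following global hypotheses.
\begin{itemize}
\item[(H1)] $f$ has a $C^1$ descent field.
\item[(H2)] At every stationary point, $f$ is continuous and equal to $0$.
\end{itemize}

\begin{lemma}\label{lem:curv}
Let $f$ be admissible and let $K$ be compact.
\begin{enumerate}
\item[(i)] If all points of $K$ are regular, there are $c,t_*>0$ such that $t\,\Delta P_tf(x)\ge c$ for all $t<t_*$ and all stable critical points $x\in K$ of $P_tf$.
\item[(ii)] If (H1) or (H2) holds and $\eps>0$, there are $c,t_*>0$ such that the same inequality holds for all $t<t_*$ and all stable critical points $x\in K$ with $P_tf(x)\ge\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a compactly supported $C^1$ field, $\omega$ is bounded and $\omega(0^+)=0$. Dominated convergence then shows that $\mathcal R(t,x)\to0$ as $t\to0^+$, uniformly for $x$ in compact sets.

(i) Let $\bar x\in K$ and take $V$ from Definition~\ref{def:stat}. Lemma~\ref{lem:weak} gives $(\chi V)\cdot\nabla f\ge\chi$ for a cutoff $\chi$ equal to $1$ near $\bar x$. On a smaller neighborhood, $P_t\chi\to1$ uniformly. For small $t$, inequality \eqref{eq:keymin} yields
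\[
2t\,\sup\|D(\chi V)\|\;\Delta P_tf(x)\ge\tfrac12
\]
at each stable critical point in that neighborhood. Finitely many such neighborhoods cover $K$.

(ii) Under (H1), take a cutoff $\chi$ equal to $1$ near $K$. Lemma~\ref{lem:weak} gives $(\chi V)\cdot\nabla f\ge\chi f$, and $P_t(\chi f)-P_tf\to0$ uniformly on $K$. We obtain the last display with $\eps/2$ on the right.

Under (H2), each stationary point is the center of a ball on which $f<\eps/2$. On the concentric open ball of half the radius, $P_tf<\eps$ for small $t$. The stationary points in $K$ form a compact set, so finitely many of these smaller balls cover them. Apply (i) to the rest of $K$.
\end{proof}

\subsection{Convergence of continuation paths}
\begin{theorem}\label{thm:paths}
Let $f$ be admissible, and let $(x_t)_{0<t\le T}$ be any continuation path.
\begin{enumerate}
\item[(i)] The path is bounded. For every open set $O$ containing the stationary points of $f$, the set $\{t:x_t\notin O\}$ is contained in a set of finite measure with respect to $dt/t$.
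\item[(ii)] If (H1) or (H2) holds, then $E(t)\to0$ as $t\to0^+$. If $f$ also has quadratic growth, then $x_t\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
With probability at least $1/2$ we have $|x+\sigma Z|\ge|x|$. Hence $P_tf(x)\ge\frac12\inf_{|y|\ge|x|}f(y)$ for all $t$. Since $E(t)\le E(T)$, the path lies in a compact set $K$. As $E$ is nonnegative and nondecreasing, for every $c>0$,
\begin{equation}\label{eq:budget}
\int_{\{t\,:\,tE'(t)\ge c\}}\frac{dt}t\le\frac1c\int_0^TE'(t)\,dt\le\frac{E(T)}c .
\end{equation}
Lemma~\ref{lem:curv}(i), applied to $K\setminus O$, gives $tE'(t)\ge c$ for almost every $t<t_*$ with $x_t\notin O$. This proves (i).

If $E(t)$ did not tend to $0$, monotonicity would give $E(t)\ge\eps>0$ for all $t$. By Lemma~\ref{lem:curv}(ii), $tE'(t)\ge c$ for almost every $t<t_*$, which contradicts \eqref{eq:budget}. The last assertion follows from \eqref{eq:growth}.
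\end{proof}

\begin{theorem}\label{thm:sequences}
Let $f$ be admissible and satisfy (H1) or (H2). If $t_{k+1}/t_k\to1$, then $(P_{t_k}f)(x_k)\to0$ for every bounded continuation sequence.
\end{theorem}

\begin{proof}
Put $E_k=(P_{t_k}f)(x_k)$ and $h_k=\log(t_k/t_{k+1})$. Then $h_k\to0$ and $\sum_kh_k=\infty$. By \eqref{eq:hermite}, the second derivative of $P_tf(x_k)$ with respect to $\log t$ is bounded, uniformly in $k$ and $t\le t_0$. Taylor's formula and the heat equation give
\[
E_{k+1}\le(P_{t_{k+1}}f)(x_k)\le E_k-h_k\,t_k\Delta(P_{t_k}f)(x_k)+Ch_k^2 .
\]
Fix $\eps>0$. By Lemma~\ref{lem:curv}(ii), for all large $k$ the inequality $E_k\ge\eps$ implies $E_{k+1}\le E_k-ch_k/2$. Hence $E_k<\eps$ infinitely often. Whenever $E_k<\eps$, we have $E_{k+1}\le\eps+Ch_k^2$. Together these facts give $\limsup_kE_k\le\eps$.
\end{proof}

\subsection{A monotonicity formula and the rate of convergence}
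\begin{theorem}\label{thm:rate}
Let $f$ be admissible with descent field $V$, and let $(x_t)_{0<t\le T}$ be any continuation path.
\begin{enumerate}
\item[(i)] If $V$ is affine and $\Lambda=\lambda_V$, then $\Lambda>0$ and $t^{-1/(2\Lambda)}E(t)$ is nondecreasing. In particular,
\[
E(t)\le E(T)\,(t/T)^{1/(2\Lambda)}\qquad(0<t\le T).
\]
\item[(ii)] Suppose that $V$ is locally $C^{1,\alpha}$ for some $\alpha\in(0,1]$ and that $f$ has quadratic growth. Then $\Lambda:=\lambda_V(0)\ge1/2$, and $E(t)=O(t^{1/(2\Lambda)})$ as $t\to0^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
The energy is positive and $\log E$ is nondecreasing. Therefore
\begin{equation}\label{eq:log}
\log E(t)-\log E(s)\ge\int_s^tE'/E\qquad(s<t).
\end{equation}

(i) Lemma~\ref{lem:weak} gives $V\cdot\nabla f\ge f$, and $\omega=0$. Thus \eqref{eq:keymin} reads $E(t)\le2t\Lambda\,\Delta P_tf(x_t)$. It follows that $\Lambda>0$ and $E'/E\ge1/(2\Lambda t)$ almost everywhere. Now use \eqref{eq:log}.

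(ii) By Theorem~\ref{thm:paths}, $x_t\to0$. Apply \eqref{eq:keymin} to $\chi V$ and $w=\chi f$, where $\chi$ is a cutoff equal to $1$ near the origin. Then $P_t(\chi f)(x_t)=E(t)-O(t^2)$ and $\omega(\rho)\le C\rho^\alpha$. Splitting the expectation at $|Z|=\sigma^{-\alpha/6}$, we get
\[
\mathcal R(t,x_t)\le C\sigma^\alpha\,\Ex\bigl[f(x_t+\sigma Z)(1+|Z|)^3\bigr]\le Ct^{\alpha/4}E(t)+O(t^2).
\]
Since $E(t)\ge2nct$ by \eqref{eq:growth}, the terms $O(t^2)$ can be absorbed. For almost every small $t$, we conclude that $\lambda_V(x_t)>0$ and
\begin{equation}\label{eq:ratio}
\frac{tE'(t)}{E(t)}\ge\frac{1-Ct^{\alpha/4}}{2\lambda_V(x_t)} .
\end{equation}
If $\Lambda<1/2$, then \eqref{eq:log} and \eqref{eq:ratio} give $E(t)=o(t)$, contrary to \eqref{eq:growth}. So $\Lambda\ge1/2$. The same two inequalities give $E(t)=O(t^\beta)$ for some $\beta>0$. Hence $|x_t|=O(t^{\beta/2})$ and $\lambda_V(x_t)=\Lambda+O(t^{\alpha\beta/2})$. The right side of \eqref{eq:ratio} is then at least $1/(2\Lambda)-Ct^\nu$ for some $\nu>0$, and \eqref{eq:log} completes the proof.
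\end{proof}

\begin{remark}
The number $1/\lambda_V(0)$ plays the role of the profile exponent $a$ in \cite{Jo}. If, in (ii), $f(x)\ge c|x|^a$ near the origin with $a=1/\Lambda$, then $P_tf(x)\ge c'|x|^a$ for small $|x|$. The localization $|x_t|=O(\sqrt t)$ then holds along every continuation path, also when $a<1$.
\end{remark}

\subsection{Continuation with polynomial dependence on the dimension}
We now allow only evaluations of $f$, which may take the value $+\infty$. Evaluations and real arithmetic are exact. The next definition replaces admissibility.

\begin{definition}\label{def:class}
Let $0\le b\le\Lambda\le M$, with $\Lambda>0$ and $M\ge1$. A Borel function $f:\R^n\to[0,\infty]$ belongs to $\mathcal F_n(x_0,\Lambda,b,M)$ if $S:=\{f\le1\}$ contains the closed ball of radius $1/M$ about $x_0$, and there is a $C^1$ field $V$ on $\R^n$ such that
\begin{itemize}
\item $\lambda_V\le\Lambda$ and $\|DV\|\le M$ everywhere, and $DV$ is $M$-Lipschitz;
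\item for $x\in S$, inequality \eqref{eq:descent} holds and $|V(x)|\le Mf(x)^b$ (read as $|V(x)|\le M$ if $b=0$).
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:alg}
There is a randomized algorithm with the following property. Given $x_0,\Lambda,b,M$, numbers $\eps,\rho\in(0,1/e]$, and evaluations of $f\in\mathcal F_n(x_0,\Lambda,b,M)$, it returns a point $y$ with $f(y)\le\eps$ with probability at least $1-\rho$. The number of evaluations is at most
\[
\operatorname{poly}\bigl(n,M,\log(1/\eps),\log(1/\rho)\bigr)\cdot\eps^{-4(\Lambda-b)},
\]
where the polynomial is universal.
\end{theorem}

\begin{proof}
\emph{Step 1: the clipped logarithm.} Set
\[
L=\log\frac1\eps,\qquad\delta=\frac1{24ML},\qquad H=\frac{2L}\delta,\qquad
g=\begin{cases}\max\{0,\log(f/\eps)\}&\text{on }S,\\ H&\text{off }S.\end{cases}
\]
The flow maps $S$ into itself, and $g(\phi_s(y))\le\max\{0,g(y)-s\}$ for $y\in S$. Off $S$, the function $g$ takes its largest value. Lemma~\ref{lem:weak} therefore gives $V\cdot\nabla g\ge\mathbf 1_{\{\eps<f\le1\}}$.

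Write $U(x,\sigma)=\Ex g(x+\sigma Z)$, $p=\sigma\nabla_xU$ and $Q=\sigma^2\nabla_x^2U$. Then $\sigma\partial_\sigma U=\tr Q$. Apply \eqref{eq:hermite}, and its analogue for the third derivative, to $g-H/2$. For every unit vector $e$ this gives
\begin{equation}\label{eq:smooth}
|\sigma^2\partial_e^2U|\le H,\qquad|\sigma^3\partial_e^3U|\le2H,\qquad|(\sigma\partial_\sigma)^2U|\le2nH .
\end{equation}

\emph{Step 2: the algorithm.} Put
\[
\sigma_0=\frac\delta{4HMn^{3/2}},\qquad
\kappa=\frac{22M}{\sigma_0}\,\eps^{-(\Lambda-b)},\qquad
h=\frac\delta{nHM},
\]
\[
\eta_2=\frac\delta{2nM},\qquad
\eta_1=\min\Bigl\{\frac\delta\kappa,\frac{\eta_2^2}{48H}\Bigr\},\qquad
J=\Bigl\lceil\frac{16LH}{\eta_1^2}\Bigr\rceil .
\]
Start at $(x_0,\sigma_0)$ and run at most $J$ rounds. In each round, evaluate $f$ at $N$ independent points $x+\sigma Z$. If one of them has $f\le\eps$, return it. Otherwise form entrywise median-of-means estimates $\hat p,\hat Q$ from \eqref{eq:hermite}, and take the first applicable step below.
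\begin{enumerate}
\item[(a)] If $|\hat p|\ge\frac34\eta_1$, replace $x$ by $x-\sigma\frac{\eta_1}{2H}\,\hat p/|\hat p|$.
\item[(b)] If $\hat Q$ has a unit eigenvector $e$ with eigenvalue at most $-\frac34\eta_2$, replace $x$ by $x+\sigma\frac{\eta_2}{4H}\,e$.
\item[(c)] Replace $\sigma$ by $\sigma\exp(-h)$.
\end{enumerate}
Call a round \emph{good} if two conditions hold. First, $|\hat p-p|\le\eta_1/4$ and $\|\hat Q-Q\|\le\eta_1/4$. Second, if $\mathbb P(f(x+\sigma Z)\le\eps)\ge\delta$, then the round returns a point. Each entry to be estimated has variance at most $2H^2$. So with $N=O(n^2H^2\eta_1^{-2}\log(nJ/\rho))$, all rounds are good with probability at least $1-\rho$. We assume this from now on. The product $JN$ has the size stated in the theorem.

We show by induction that each round that does not return lowers $U$ by at least $\eta_1^2/(8H)$ and preserves the inequality
\begin{equation}\label{eq:inv}
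U(x,\sigma)\le L+\delta-\frac{1-6\delta}\Lambda\log\frac{\sigma_0}\sigma .
\end{equation}
This proves the theorem, because $J$ such rounds would make $U$ negative. Initially, \eqref{eq:inv} holds since $U\le L+H\,\mathbb P(\sigma_0|Z|>1/M)\le L+HnM^2\sigma_0^2\le L+\delta$.

\emph{Step 3: moves in $x$.} In case (a), $p\cdot\hat p/|\hat p|\ge\eta_1/2$. By \eqref{eq:smooth}, $U$ decreases by at least $\eta_1^2/(4H)-\eta_1^2/(8H)$. In case (b), $|p|\le\eta_1$ and $\langle Qe,e\rangle\le-\eta_2/2$. With $\tau=\eta_2/(4H)$, the change in $U$ is at most
\[
\eta_1\tau-\tfrac14\eta_2\tau^2+\tfrac13H\tau^3=\eta_1\tau-\tfrac16\eta_2\tau^2\le-\eta_1\tau\le-\frac{\eta_1^2}{4H}.
\]
Both steps preserve \eqref{eq:inv}.

\emph{Step 4: the size of $V$ relative to $\sigma$.} From \eqref{eq:inv}, $U\ge0$ and $(1-6\delta)^{-1}\le1+12\delta$, we obtain
\[
\log(\sigma_0/\sigma)\le\Lambda(L+\delta-U)+24\delta\Lambda L\le\Lambda(L-U)+2 .
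\]
The mean of $g(x+\sigma Z)+\delta|Z|^2/n$ is $U+\delta\le2L$. Hence there is a point $y=x+\sigma z$ with $g(y)\le U+\delta$ and $|z|^2\le nH$. This point lies in $S$, and $f(y)\le e^{U+\delta-L}$. Since $|V(x)|\le|V(y)|+M\sigma|z|$,
\begin{equation}\label{eq:kappa}
\frac{|V(x)|}\sigma\le\frac M{\sigma_0}\,e^{(\Lambda-b)(L-U)+3}+M\sqrt{nH}\le\kappa .
\end{equation}

\emph{Step 5: moves in $\sigma$.} In case (c), $|p|\le\eta_1$ and $Q+\eta_2I\succeq0$. Thus
\[
\tr(DV(x)Q)\le\Lambda\tr(Q+\eta_2I)+nM\eta_2\le\Lambda\tr Q+\delta .
\]
Markov's inequality gives $\mathbb P(x+\sigma Z\notin S)\le U/H\le\delta$. Since the round did not return, $\mathbb P(\eps<f(x+\sigma Z)\le1)\ge1-2\delta$. The remainder in Lemma~\ref{lem:key}, applied to $g$, satisfies
\[
\mathcal R\le HM\sigma\,\Ex\bigl(|Z|^3+n|Z|\bigr)\le4HM\sigma_0n^{3/2}=\delta .
\]
Now \eqref{eq:key} and \eqref{eq:kappa} yield
\[
1-2\delta\le\kappa\eta_1+\Lambda\tr Q+2\delta,\qquad\text{so}\qquad\tr Q\ge\frac{1-5\delta}\Lambda .
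\]
By \eqref{eq:smooth}, step (c) lowers $U$ by at least $h\tr Q-nHh^2\ge(1-6\delta)h/\Lambda$. This preserves \eqref{eq:inv}, and the decrease is at least $h/(2M)\ge\eta_1^2/(8H)$.
\end{proof}

\begin{remark}
When $b=\Lambda$, the cost is polynomial in $\log(1/\eps)$. This applies, for instance, if $f\ge c|x-x^*|^a$ and $f$ has a spiral descent field $(I/a+\Omega)(x-x^*)$, with unknown center $x^*$ and unknown skew-symmetric $\Omega$.
\end{remark}

\subsection{A lower bound for all algorithms}
The following construction reveals its hidden data only a few pieces at a time, in the manner of Nemirovski's lower bounds \cite{Nem}.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\Lambda\ge1$ and $x_0=(1/\Lambda,0)$. There is $c_\Lambda>0$ such that, for all sufficiently small $\eps$, every randomized algorithm using at most $c_\Lambda\eps^{-\Lambda/4}$ evaluations returns a point with $f\le\eps$ with probability at most $1/4$ on some $f\in\mathcal F_2(x_0,\Lambda,0,C\Lambda)$.
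\end{theorem}

\begin{proof}
Put $L=\log(1/\eps)$, $\mu=\Lambda-1/L$ and $w=e^{-\mu(L-1)}\le e^{\Lambda+1}\eps^\Lambda$. Let $N=\lfloor(64w)^{-1/4}\rfloor$ and $\ell=1/(2N)$. Fix $\beta\in C_c^\infty((-1,1))$ with $\beta=1$ on $[-\frac12,\frac12]$. For independent $\xi_1,\xi_2,\dots$, uniform on $[0,1]$, define
\[
\gamma(s)=\ell^3\sum_{j\ge1}\xi_j\,\beta\Bigl(\frac{s-L+1}\ell-j\Bigr),\qquad
S=\bigl\{x:\ x_1\ge0,\ |x_2-\gamma(x_1)|\le e^{-\mu x_1}\bigr\}.
\]
Let $f=e^{-x_1}$ on $S$ and $f=2$ elsewhere, and let
\[
V(x)=\bigl(-1,\ \mu(x_2-\gamma(x_1))-\gamma'(x_1)\bigr).
\]
Along $\phi_s$, the coordinate $x_1$ increases at unit speed and $x_2-\gamma(x_1)$ is multiplied by $e^{-\mu s}$. So \eqref{eq:descent} holds on $S$. We have $|\gamma^{(i)}|\le C_0\ell^{3-i}$ for $i\le3$, with $C_0$ universal. For small $\eps$ this gives
\[
\lambda_V\le\mu+|\gamma''+\mu\gamma'|\le\mu+2C_0\Lambda\ell\le\Lambda .
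\]
The remaining bounds on $V$ hold with $M=C\Lambda$. Since $\gamma=0$ on $(-\infty,L-1]$, the set $S$ contains the ball of radius $1/(8\Lambda)$ about $x_0$. Thus $f\in\mathcal F_2(x_0,\Lambda,0,C\Lambda)$.

Consider an algorithm that makes at most $N$ queries, with its output counted as the last one. For a point $x$, let $j(x)$ be an integer nearest to $(x_1-L+1)/\ell$. The value $f(x)$ depends only on those $\xi_j$ with $j\le j(x)+1$. Run the algorithm against a modified oracle, which answers the $k$th query truthfully if $j(x)\le2k-1$ and answers $2$ otherwise. By induction, the $k$th query depends only on $\xi_1,\dots,\xi_{2k-2}$ and on the internal randomness.

Suppose that this query has $j(x)\ge2k$. Then $\xi_{j(x)}$ is still uniform, conditionally on the query and on all other coefficients, and it enters $\gamma(x_1)$ with weight $\ell^3$. As $x_1\ge L-1$, the query lies in $S$ with probability at most $2w/\ell^3$. Hence the modified oracle gives some false answer with probability at most
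\[
2Nw/\ell^3=16N^4w\le\tfrac14 .
\]
If it gives none, the run coincides with the true run, and every query in $S$ has $j(x)\le2N-1$. Such a query satisfies $x_1<L-1+2N\ell=L$, so $f(x)>\eps$. The success probability, averaged over $\xi$, is therefore at most $1/4$, and the same bound holds for some fixed $\xi$.
\end{proof}

\section{Discussion}
Proofs of global convergence for graduated methods usually show that the path stays in the basin of the global minimizer of each smoothed objective. The mechanism here is different. In Example~\ref{ex:osc}, a path can remain on a non-global branch at every small scale and still reach the solution. It does so because local minimality allows the Laplacian to control the effect of every linear deformation of the Gaussian, and the heat equation turns that Laplacian into a loss of energy. Thus one isotropic scale parameter suffices for anisotropic and curved landscapes, and the Hessian never has to be inverted.

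Three limitations remain. First, Theorem~\ref{thm:paths}(i) does not say which stationary point is selected when $f$ has several true local minima. Second, for $b=0$ and $\Lambda\ge1$, we locate the optimal exponent of $1/\eps$ only between $\Lambda/4$ and $4\Lambda$. Third, for general star-convex functions the ellipsoid method of \cite{LV} has a better dependence on $\eps$ than Theorem~\ref{thm:alg}. Our lower bound uses a nonlinear field, so it leaves open whether a cost polynomial in both $n$ and $\log(1/\eps)$ is possible for all affine descent fields.

\section{Conclusions}
For nonnegative Borel objectives that are coercive and polynomially bounded, Gaussian continuation spends only finite logarithmic time away from the stationary points. If the objective has a $C^1$ descent field, the energy of every path tends to the global infimum, whatever switches occur. Neither the $C^1$ condition can be relaxed to a Lipschitz condition, nor the Gaussian replaced by another radial Schwartz kernel. Under quantitative $C^{1,1}$ bounds on the field, the same inequality gives an algorithm that uses only function values and is polynomial in the dimension, with an exponent of $1/\eps$ that is optimal up to a constant factor when $b=0$ and $\Lambda\ge1$.

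\end{document}
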